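# Worst-case overtime of time-flow formulations for the lot-sizing and scheduling problem with sequence-dependent setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how much overtime is hidden in a fractional solution of the time-flow formulation of Lee & Lee (2023), or equivalently, of their S-STAR inequalities. We show that every such single-period solution is a mixture of production sequences whose expected overtime is at most $\gamma K$, where $K$ is the capacity and $\gamma=0.4639\ldots$ solves $\gamma=e^{\gamma/2-1}$. This constant is best possible. The sequences may repeat an item unless the setups used by the solution form an acyclic graph. In the acyclic case, provided that the setups alone fit within the capacity, the overtime equals the amount of production that must be removed to reach the convex hull. We then consider formulations that conserve $d$ functions of the elapsed time at each item. The best worst-case overtime in this class is $\Theta(K/d)$. Powers of the elapsed time attain this rate, whereas equal time buckets leave $\Omega(K/\sqrt d)$. Finally, we give a linear formulation with real coefficients that guarantees overtime at most $\varepsilon K$ with $O(1/\varepsilon)$ variables per setup, whatever the number of items.

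*Keywords:* Production, Lot-sizing and scheduling, Sequence-dependent setup, Extended formulation, Worst-case analysis

## 1. Introduction

### 1.1. Problem description

The lot-sizing and scheduling problem with sequence-dependent setups (LSP-SQ) asks how much of each item to produce in each period, and in which order. Production and setups share the capacity of the period. Lee & Lee (2023) studied the single-period substructure of this problem. They introduced the S-STAR and U-STAR inequalities, and a time-flow formulation (TF2) that projects onto the S-STAR inequalities. In their multi-period experiments, (TF2) reached on average 96.81% of the bound given by the single-period convex hull. Its worst-case behavior was not examined.

A fractional solution can be read as a mixture of production sequences. The capacity constraint requires the sequences to fit into the period on average, whereas the convex hull requires each of them to fit. To locate the S-STAR inequalities between these two requirements, we study the *overtime* of a solution. This is the least expected excess over the capacity $K$ among all mixtures that reproduce the solution. With the capacity constraint alone, the overtime can approach $K$, because a sequence of zero duration can be mixed with a rare and very long one.

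We allow a sequence to contain several lots of the same item, which separates the effect of capacity from that of subtours. No repetition occurs when the setups used by the solution form an acyclic graph, for example when the items follow a prescribed order.

Our main result is that the worst-case overtime of (TF2) is exactly $\gamma K$, where
$$\gamma=0.4639\ldots\quad\text{is the root in $(0,1)$ of}\quad \gamma=e^{\gamma/2-1}.$$
Adding the subtour elimination constraints, the U-STAR inequalities and the multi-commodity constraints of Lee & Lee does not reduce this constant. We then ask what further flows of the same kind can achieve. Conserving the first $d$ powers of the elapsed time gives overtime at most $\pi K/d$, and no choice of equally many functions guarantees less than $K/(2d+2)$. We also attain this rate with an explicit linear formulation.

### 1.2. Literature review

Time-flow formulations are related to the single-commodity flow formulations of Gavish & Graves (1978). For vehicle routing, Gouveia (1995) projected such formulations onto multistar inequalities, and Letchford & Salazar-González (2006) compared them with set partitioning formulations. These studies and that of Lee & Lee (2023) are the closest to ours. They establish which relaxation dominates which, but do not give a worst-case distance of the kind studied here, and we know of no earlier such result. Sequences with repeated items correspond to the $q$-routes of Christofides et al. (1981).

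Flow formulations are usually strengthened by discretizing time. Boland et al. (2016) use time buckets, and Yarkony et al. (2026) refine aggregated networks until the bound of the full network is recovered. The classical discretizations with a guarantee use a number of time points that grows with the number of nodes (Hassin, 1992; Fleischer & Skutella, 2007), because rounding errors accumulate along a path. Our bounds have no such dependence. The trade-off between formulation size and accuracy is in the spirit of Van Vyve & Wolsey (2006).

Several of our tools come from other areas. Imposing balance equations only for chosen test functions is standard in approximate dynamic programming (Schweitzer & Seidmann, 1985) and in moment relaxations of optimal control (Lasserre et al., 2008). Smoothing in time appears in Fleischer & Skutella (2007), and our two smoothing kernels are of classical type (DeVore, 1972). For a single distribution on an interval, it is known that $d$ moments determine it within transportation distance $\Theta(1/d)$; see Kong & Valiant (2017). What we add is that this error is incurred only once in the whole network, although the moments are matched anew at every item.

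### 1.3. Mathematical formulation

Let $\mathcal I=\{1,\dots,I\}$ be the set of items, and let a fictitious item $0$ mark both ends of a sequence. The sets $\mathcal A$ and $\mathcal A_0$ contain the ordered pairs of distinct elements of $\mathcal I$ and of $\mathcal I\cup\{0\}$, respectively. As in Lee & Lee (2023), unit production times are one, lot sizes are bounded by $u_i\le K$, and the setup times satisfy $0<st_{ij}\le K$ on $\mathcal A$ and $st_{0i}=st_{i0}=0$.

For $S\subseteq\mathcal I$, let $E(S)$, $\delta^-(S)$ and $\delta(S)$ be the arcs inside $S$, entering $S$, and having exactly one end in $S$. We write $[a]^+=\max\{a,0\}$ and $x(S)=\sum_{i\in S}x_i$, and similarly for other vectors.

The variables $x_i$, $y_i$ and $z_{ij}$ are the production amounts, the production indicators and the setup indicators. The single-period set $\mathcal X$ consists of the points $p=(\mathbf x,\mathbf y,\mathbf z)$ with binary $\mathbf y,\mathbf z$ such that
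$$D(p):=x(\mathcal I)+\sum_{(i,j)\in\mathcal A}st_{ij}z_{ij}\le K,\tag{1a}$$
$$0\le x_i\le u_iy_i,\qquad \sum_j z_{ji}=\sum_j z_{ij}=y_i\le 1\qquad\forall i\in\mathcal I,\tag{1b}$$
$$\sum_i z_{0i}=1,\qquad \mathbf z\ge0,\tag{1c}$$
$$z(\delta^-(S))\ge y_k\qquad\forall k\in S\subseteq\mathcal I.\tag{1d}$$
We omit the shortage and surplus variables, which do not restrict $p$. The relaxation (TF2) consists of (1a)–(1c) and
$$\sum_j(w_{ji}-st_{ji}z_{ji})-x_i=\sum_jw_{ij},\qquad w_{0i}=Kz_{0i}\qquad\forall i\in\mathcal I,\tag{2a}$$
$$st_{ij}z_{ij}\le w_{ij}\le Kz_{ij}\qquad\forall(i,j)\in\mathcal A_0.\tag{2b}$$
Let $\mathcal R$ be its projection onto $p$. By Proposition 4.3 of Lee & Lee (2023), $\mathcal R$ is described by (1a)–(1c) and the S-STAR inequalities
$$x(S)+\sum_{(i,j)\in E(S)\cup\delta(S)}st_{ij}z_{ij}\le K\,z(\delta^-(S))\qquad\forall S\subseteq\mathcal I.\tag{3}$$

We refer to two further strengthenings from that paper. The U-STAR inequalities are
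$$x(S)\le\sum_{i\in S}u_iy_i-\sum_{(i,j)\in E(S)}[u_i+st_{ij}+u_j-K]^+z_{ij}\qquad\forall S\subseteq\mathcal I.$$
Formulation (MCF2) adds to (1a)–(1c) a flow $\mathbf q^k\le\mathbf z$ of value $y_k$ from $0$ to each item $k$, subject to
$$\sum_{(i,j)\in\mathcal A} st_{ij}q^k_{ij}+x_k\le Ky_k,\qquad st_{ij}q^j_{ij}+st_{ji}q^i_{ji}+x_i+x_j\le K(y_i+y_j-z_{ij}-z_{ji}).$$

Section 2 defines overtime and develops a dual method for bounding it. Section 3 determines the worst case of (TF2), and Section 4 treats stronger formulations. Section 5 returns to the multi-period problem, and Section 6 concludes.

## 2. Overtime in the Single-period Substructure

Except in Section 5, we scale time so that $K=1$.

A *run* is a nonempty sequence of lots $(i_1,q_1),\dots,(i_k,q_k)$ in which consecutive items differ and $0\le q_h\le u_{i_h}$. Its vector $(\mathbf x,\mathbf y,\mathbf z)$ records the total amount of each item, the number of its lots, and the number of times the walk $0,i_1,\dots,i_k,0$ uses each arc. Its *duration* is the value of $D$ at this vector. A run is *elementary* if no item is repeated. Thus $\mathcal X$ is the set of vectors of elementary runs of duration at most one.

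A *decomposition* of $p$ is a random run, taking finitely many values, whose expected vector is $p$. The *overtime* of $p$ is
$$\mathrm{OT}(p)=\inf\ \mathbb E\,[\text{duration}-1]^+,$$
where the infimum is over all decompositions of $p$.

We call $p$ *acyclic* if $\{(i,j)\in\mathcal A:z_{ij}>0\}$ contains no directed cycle. Decompositions of an acyclic point use only elementary runs. For general points, no polynomial-size linear relaxation of $\mathcal X$ can ensure a decomposition into elementary runs. For small setup times, its face $\mathbf y=\mathbf 1$ would project onto the traveling salesman polytope, which has no polynomial-size linear extended formulation (Fiorini et al., 2015).

### 2.1. Basic properties

The two propositions of this subsection are proved in Appendix A. The first identifies overtime as a distance to the convex hull.

**Proposition 2.1.** *Let $p=(\mathbf x,\mathbf y,\mathbf z)\in\mathcal R$ be acyclic, and suppose that every run using only arcs with $z_{ij}>0$ has total setup time at most one. Then*
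$$\mathrm{OT}(p)=\min\{x(\mathcal I)-x'(\mathcal I):\ \mathbf x'\le\mathbf x,\ (\mathbf x',\mathbf y,\mathbf z)\in conv(\mathcal X)\}.$$

Next we place (TF2) in a family of relaxations. Split each item $i$ into nodes $i^-$ and $i^+$, and call $0^+$ the source and $0^-$ the sink. A *network* on these nodes has finitely many arcs $\alpha$, with lengths $\ell_\alpha\ge0$, of two kinds:

- *Setup arcs* lead from $i^+$ to $j^-$ and have length $st_{ij}$. Parallel copies are allowed.
- The *lot arcs* of item $i$ lead from $i^-$ to $i^+$ in one or more consecutive stages of parallel arcs. Every path through these stages has length at most $u_i$.

Every source–sink walk is therefore a run, and its length is the duration. A *flow for $p$* is a unit source–sink flow $\zeta$ in such a network that puts total weight $z_{ij}$ on the copies of setup $(i,j)$ and has $\sum\ell_\alpha\zeta_\alpha=x_i$ over the lot arcs of $i$. Arcs and nodes without flow are discarded.

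Let $F$ be a linear space of functions on $[0,1]$ that contains $1$ and $t$. An *$F$-timetable* for $p$ is a flow for $p$, with one stage per item, together with start times $t_\alpha\in[0,1-\ell_\alpha]$. The start times are zero on the arcs leaving the source, and every node $v$ other than the source and the sink satisfies
$$\sum_{\alpha\text{ into }v}\zeta_\alpha f(t_\alpha+\ell_\alpha)=\sum_{\alpha\text{ out of }v}\zeta_\alpha f(t_\alpha)\qquad\forall f\in F.\tag{4}$$
Let $\mathcal R(F)$ be the set of points that satisfy (1a)–(1c) and have an $F$-timetable. Let $\Gamma(F)$ be the supremum of $\mathrm{OT}(p)$ over all instances and all $p\in\mathcal R(F)$. We write $\mathcal P_d$ for the polynomials of degree at most $d$.

**Proposition 2.2.** *For every such $F$, $\ conv(\mathcal X)\subseteq\mathcal R(F)\subseteq\mathcal R(\mathcal P_1)=\mathcal R$.*

### 2.2. Potentials

All our upper bounds start from the following lemma. Let $\psi_0(t)=\min\{1,[t]^+\}$.

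**Lemma 2.3.** *Let $\zeta$ be a flow for $p\in\mathcal R$, and let $\psi:\mathbb R\to[0,1]$ be 1-Lipschitz. There are numbers $c_\alpha$ and bounded 1-Lipschitz functions $M_v$, equal to $\psi$ at the source and the sink, such that*
$$\mathrm{OT}(p)\le D(p)-\sum_\alpha c_\alpha\zeta_\alpha,\tag{5}$$
$$M_{v'}(t+\ell_\alpha)-M_v(t)\le c_\alpha\qquad\forall\alpha=(v,v'),\ t\in\mathbb R.\tag{6}$$
*If $\psi$ has period 2, so do the $M_v$. If $\psi=\psi_0$, the $M_v$ can be chosen constant on $(-\infty,0]$ and on $[1,\infty)$.*

*Proof.* Let $S$ be the set of items with $y_i>0$ that cannot be reached from $0$ along arcs with positive $z$. Then $z(\delta^-(S))=0$. Since setup times are positive, (3) gives $z(E(S))=0$. Hence $y(S)=0$, and $S$ is empty.

If the source and the sink are merged, $\zeta$ is thus a positive circulation on a strongly connected graph. Consider the random walk from the source to the sink that leaves each node along an arc chosen with probability proportional to $\zeta$. Because $\zeta$ is stationary for this chain and one unit leaves the source, the walk uses $\alpha$ exactly $\zeta_\alpha$ times in expectation.

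Let $C$ be the convex hull of the arc-count vectors $\chi^P$ of all source–sink walks $P$. Each $P$ has positive probability, so $\zeta$ lies in the relative interior of $C$. Otherwise some linear function would be at least as large at every $\chi^P$ as at $\zeta$, and larger at one of them, which contradicts $\mathbb E\chi^P=\zeta$.

For $\zeta'\in C$, let $\Phi(\zeta')$ be the infimum of $\sum_P\lambda_P[\ell(P)-1]^+$ over the convex combinations $\sum_P\lambda_P\chi^P=\zeta'$. This function is finite and convex, and $\mathrm{OT}(p)\le\Phi(\zeta)$. It has an affine minorant that is exact at $\zeta$. Every walk leaves the source once, so the minorant can be written as a linear function with coefficients $r_\alpha$. Put $c_\alpha=\ell_\alpha-r_\alpha$. Then (5) holds, and $r(P)\le[\ell(P)-1]^+$ becomes
$$c(P)\ge\min\{\ell(P),1\}\qquad\text{for every source–sink walk }P.\tag{7}$$

Define $M_v(t)=\sup_Q\{\psi(t+\ell(Q))-c(Q)\}$, where $Q$ ranges over the walks from $v$ to the sink. Prefixing a fixed walk from the source to $v$ and applying (7) shows that $c(Q)$ is bounded below. Hence $M_v$ is bounded and 1-Lipschitz, and it inherits periodicity from $\psi$. Prefixing $\alpha$ to the walks from $v'$ gives (6).

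At the sink, $M_v=\psi$. At the source, $M_v\le\psi$, by (7) and the inequality $\psi(t+T)-\psi(t)\le\min\{T,1\}$ for $T\ge0$. No arc enters the source, so its function can be raised to $\psi$.

If $\psi=\psi_0$, each $M_v$ is nondecreasing and is constant on $[1,\infty)$. Replace $M_v(t)$ by $M_v([t]^+)$. This preserves (6), because $[t+\ell]^+\le[t]^++\ell$. □

Suppose now that $\zeta$ belongs to an $F$-timetable. Suppose also that we have functions $H_v\in F$, equal to a common $H$ at the source and the sink, with
$$H_{v'}(t+\ell_\alpha)-H_v(t)\le c_\alpha\qquad\forall\alpha=(v,v'),\ t\in[0,1-\ell_\alpha].\tag{8}$$
Let $\tau$ be the completion time of an arc into the sink, drawn with probabilities $\zeta_\alpha$. Summing (4) over the nodes for $f(t)=t$ gives $\mathbb E\tau=D(p)$. Summing (8) at $t=t_\alpha$ with weights $\zeta_\alpha$, and using (4), gives $\sum c_\alpha\zeta_\alpha\ge\mathbb EH(\tau)-H(0)$. Therefore
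$$\mathrm{OT}(p)\le\mathbb E\big(\tau-H(\tau)+H(0)\big).\tag{9}$$
It remains to turn the $M_v$ into members of $F$ without violating the arc inequalities.

## 3. Worst-case Strength of the S-STAR Inequalities

### 3.1. Upper bound

**Proposition 3.1.** *Every $p\in\mathcal R$ satisfies $\mathrm{OT}(p)\le\gamma D(p)\le\gamma$.*

*Proof.* Take a $\mathcal P_1$-timetable for $p$, and apply Lemma 2.3 with $\psi=\psi_0$. Put $\kappa=\gamma/2$, so that $e^{\kappa-1}=2\kappa$. For a bounded 1-Lipschitz function $M$, define
$$a(t)=\sup_{s\ge0}\Big\{e^{-s}M(t+\kappa-s)+\int_0^se^{-\sigma}M(t+1-\kappa-\sigma)\,d\sigma\Big\},$$
$$b(t)=\inf_{s\ge0}\Big\{e^{-s}M(t+1-\kappa+s)+\int_0^se^{-\sigma}a(t+\sigma)\,d\sigma\Big\}.$$
Each expression in braces is an average with total weight one, so $a$ and $b$ are bounded and 1-Lipschitz. The map $M\mapsto(a,b)$ is monotone, and it commutes with translations and with the addition of constants. By (6), the pairs $(a_v,b_v)$ obtained from the $M_v$ therefore satisfy
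$$a_{v'}(\ell_\alpha)\le a_v(0)+c_\alpha,\qquad b_{v'}(\ell_\alpha)\le b_v(0)+c_\alpha\qquad\forall\alpha=(v,v').\tag{10}$$

*Step 1: $a'\ge b-a$ and $b'\ge b-a$ almost everywhere.* Substituting $\theta=t-s$ in the definition of $a$ gives
$$e^ta(t)-\int_0^te^\sigma M(\sigma+1-\kappa)\,d\sigma=\sup_{\theta\le t}\Big\{e^\theta M(\theta+\kappa)-\int_0^\theta e^\sigma M(\sigma+1-\kappa)\,d\sigma\Big\}.$$
The right-hand side is nondecreasing in $t$. Hence $a'(t)+a(t)\ge M(t+1-\kappa)\ge b(t)$, where the last inequality is the choice $s=0$ in $b$. Likewise,
$$e^{-t}b(t)+\int_0^te^{-\sigma}a(\sigma)\,d\sigma=\inf_{\theta\ge t}\Big\{e^{-\theta}M(\theta+1-\kappa)+\int_0^\theta e^{-\sigma}a(\sigma)\,d\sigma\Big\}$$
is nondecreasing in $t$, so $b'-b+a\ge0$.

*Step 2: the affine functions $H_v(t)=(1-t)a_v(0)+t\,b_v(0)$ satisfy (8).* Fix $\alpha=(v,v')$ and $t\in[0,1-\ell_\alpha]$. For $s\in[0,\ell_\alpha]$, put $\lambda(s)=t+\ell_\alpha-s\in[0,1]$ and
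$$G(s)=(1-\lambda(s))\,a_{v'}(s)+\lambda(s)\,b_{v'}(s).$$
The function $G$ is Lipschitz, and Step 1 gives
$$G'=(1-\lambda)a_{v'}'+\lambda b_{v'}'-(b_{v'}-a_{v'})\ge0$$
almost everywhere. Together with (10), this yields
$$H_{v'}(t+\ell_\alpha)=G(0)\le G(\ell_\alpha)\le H_v(t)+c_\alpha.$$

*Step 3: for $M=\psi_0$, we have $a(0)=\kappa$ and $b(0)\ge1-\kappa$.* Here $a(0)=\sup_{s\ge0}g(s)$, where
$$g(s)=e^{-s}\psi_0(\kappa-s)+\int_0^se^{-\sigma}\psi_0(1-\kappa-\sigma)\,d\sigma.$$
We have $g(0)=\kappa$, and $g'(s)=-2\kappa e^{-s}<0$ on $(0,\kappa)$. For $s\ge\kappa$,
$$g(s)\le\int_0^{1-\kappa}e^{-\sigma}(1-\kappa-\sigma)\,d\sigma=e^{\kappa-1}-\kappa=\kappa.$$
Thus $a(0)=\kappa$. The choice $s=0$ in $a$ gives $a(\sigma)\ge\psi_0(\sigma+\kappa)$. Using the symmetry $\psi_0(t)=1-\psi_0(1-t)$, we obtain $b(0)\ge\inf_s(1-g(s))=1-\kappa$.

By Step 3, the function $H$ at the source and the sink has slope at least $1-\gamma$. Inequality (9) now gives $\mathrm{OT}(p)\le\gamma\,\mathbb E\tau=\gamma D(p)$. □

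### 3.2. Tightness

In the worst case, one long run borrows time twice. It first takes over the unused capacity of runs that stop early, and later that of runs that start late.

**Proposition 3.2.** *There are instances with acyclic points $p\in\mathcal R$ whose overtime is arbitrarily close to $\gamma$. Either one of the following can be required in addition.*

1. *The point satisfies (1d), all U-STAR inequalities and the relaxation (MCF2), and every elementary run has total setup time at most one.*
2. *All lot size bounds are $u_i=K$.*

*Proof.* For an integer $N\ge2$, let
$$m=\lceil(1-\gamma/2)N\rceil,\qquad I=2m+N,\qquad\rho=\frac N{N-1},\qquad\theta=\frac1{2\rho^m-1}.$$
Call the first $m$ items *early*, the next $N$ *middle*, and the last $m$ *late*. Set $y_i=y_{I+1-i}=\theta\rho^{m+1-i}$ for $i\le m$, and $y_i=\theta$ for the middle items. The nonzero setup values are
$$z_{01}=y_1,\qquad z_{I0}=y_I,\qquad z_{i,i+1}=\min\{y_i,y_{i+1}\},$$
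$$z_{i0}=y_i-y_{i+1}=y_i/N\ \ (i\text{ early}),\qquad z_{0i}=y_i-y_{i-1}=y_i/N\ \ (i\text{ late}).$$
Flow is conserved, and $\sum_iz_{0i}=\theta(2\rho^m-1)=1$.

We claim that $y(S)/N\le z(\delta^-(S))$ for every $S$. Both sides are additive over the maximal intervals of $S$, so let $S$ be an interval with first item $j$. Each late item $i\in S$ contributes $z_{0i}$ to the left-hand side, and the arc $(0,i)$ enters $S$. If $j$ is not late, the early items contribute at most $y_j-\theta$ by telescoping, and the middle items contribute at most $\theta$. These two amounts are covered by the flow $y_j$ entering $j$, which proves the claim.

Let all setup times on $\mathcal A$ equal some $\epsilon\in(0,1/(N+1)]$. Put $\lambda=1/(N+1)-\epsilon$ and $\mathbf x=\lambda\mathbf y$. An arc that meets $S$ either has its tail in $S$ or enters $S$. The left-hand side of (3) is therefore at most
$$(\lambda+\epsilon)\,y(S)+\epsilon\,z(\delta^-(S))\le\Big(\frac N{N+1}+\epsilon\Big)z(\delta^-(S))\le z(\delta^-(S)).$$
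The case $S=\mathcal I$ gives (1a). For statement 1, take $\epsilon=1/(2I)$ and $u_i=\lambda$. For statement 2, take $\epsilon=1/(N+1)$ and $u_i=1$, so that $\lambda=0$. In both cases $p\in\mathcal R$, and every lot in a decomposition has size $\lambda$.

The only sequence in the support of $\mathbf z$ that contains a middle item is $1,2,\dots,I$. It has probability $\theta$ in every decomposition, and its duration is at least $(I-1)/(N+1)$. As $N\to\infty$, we have $\rho^m\to e^{1-\gamma/2}=1/\gamma$, and hence
$$\mathrm{OT}(p)\ge\frac{2m-2}{(N+1)(2\rho^m-1)}\longrightarrow\frac{2-\gamma}{2/\gamma-1}=\gamma.$$

It remains to check the constraints in statement 1. An elementary run has total setup time at most $1/2$, while $\lambda\le1/3$ and $2\lambda+\epsilon\le2/3$. Thus every elementary run, including the long one, satisfies (1d), the U-STAR inequalities, and all constraints of (MCF2) other than (1a). So does the mixture $p$, which also satisfies (1a). □

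**Corollary 3.3.** *The worst-case overtime of (TF2) is $\Gamma(\mathcal P_1)=\gamma$. It remains $\gamma$ if only acyclic points are considered and (1d), the U-STAR inequalities and (MCF2) are all added.*

## 4. Extended Formulations

### 4.1. Higher-order time-flow formulations

The variable $w_{ij}$ carries the first moment of the time at which a setup starts. The relaxation $\mathcal R(\mathcal P_d)$ carries the first $d$ moments.

**Proposition 4.1.** *For every $d\ge1$, $\ \Gamma(\mathcal P_d)\le\pi/d$.*

*Proof.* Let $N$ be the largest even integer with $2N\le d+3$. Then $N\ge2$ and $2N\ge d$. The Chebyshev polynomial $T_N$ vanishes at $\pm\sigma$, where $\sigma=\sin(\pi/(2N))\le\pi/d$. Let $\xi$ be a random variable on $[-1,1]$ whose density $k$ is proportional to $(T_N(t)/(t^2-\sigma^2))^2$. This density is an even polynomial of degree $2N-4\le d-1$.

With the weight $(1-t^2)^{-1/2}$, the polynomial $T_N$ is orthogonal to all polynomials of lower degree. Hence $(t^2-\sigma^2)k(t)$ has integral zero against this weight, and
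$$\mathbb E\xi^2-\sigma^2=\int_{-1}^1(t^2-\sigma^2)\Big(1-\sqrt{\tfrac{1-\sigma^2}{1-t^2}}\Big)k(t)\,dt\le0,$$
because the integrand is nonpositive. Thus $\mathbb E|\xi|\le\sigma$.

Given a $\mathcal P_d$-timetable, apply Lemma 2.3 with $\psi_0$, and put $H_v(t)=\mathbb EM_v(t+\xi)$. Averaging (6) gives (8). Since $M_v$ varies only on $[0,1]$,
$$H_v(t)=M_v(0)+\int_0^1M_v'(s)\Pr(\xi>s-t)\,ds.$$
For $s,t\in[0,1]$, we have $s-t\in[-1,1]$, so the probability is a polynomial in $t$ of degree at most $d$. Hence $H_v\in\mathcal P_d$.

Finally, $H(0)=\mathbb E[\xi]^+$, and $t-H(t)\le\mathbb E[t+\xi-1]^+\le\mathbb E[\xi]^+$ on $[0,1]$. By (9), $\mathrm{OT}(p)\le2\,\mathbb E[\xi]^+=\mathbb E|\xi|\le\pi/d$. □

No other functions give a better rate, even if they are chosen after the instance is known.

**Proposition 4.2.** *For every $d\ge2$ and $0<\Delta<1/d$, there is an instance in which $\mathcal R(F)$ contains an acyclic point of overtime at least $\Delta/2$, for every $F$ of dimension $d$. Consequently, $\Gamma(F)\ge1/(2\dim F)$.*

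*Proof.* Choose $t_0<\dots<t_d$ in $(0,1)$ with spacing $\Delta$. The items are $i_0,\dots,i_d$, $j_0,\dots,j_d$ and $h$, with $st_{i_kh}=t_k$ and $st_{hj_k}=1-t_k$. The other data are arbitrary.

Since $\dim F=d$, some nonzero $\mu\in\mathbb R^{d+1}$ satisfies $\sum_k\mu_kf(t_k)=0$ for all $f\in F$. As $1\in F$, we can scale $\mu$ so that its positive and negative parts $\mu^+$ and $\mu^-$ are probability vectors.

Let $\mathbf x=0$. Send weight $\mu_k^+$ along $0,i_k,h$, completing the empty lot of $h$ at time $t_k$. Send weight $\mu_k^-$ along $h,j_k,0$, leaving $h$ at time $t_k$. Equation (4) holds at $h^+$ by the choice of $\mu$, and it holds trivially at the other nodes. This is an $F$-timetable.

Every run in a decomposition has the form $i_k,h,j_l$ with $k\ne l$. Its duration $1+t_k-t_l$ differs from one by at least $\Delta$. The mean duration is one, because $t\in F$. The expected overtime is half the mean absolute deviation, and so it is at least $\Delta/2$. □

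### 4.2. Bucket formulations

A more familiar refinement keeps one copy of the setup and time-flow variables for each of $B$ equal time buckets. It corresponds to the space $F_B$, of dimension $2B$, of functions that are affine on each interval $[k/B,(k+1)/B)$, with the last interval closed. This refinement converges more slowly.

**Proposition 4.3.** *Even if only acyclic points are considered,*
$$\Gamma(F_B)\ge\frac{B^Be^{-B}}{B!}\ge\frac1{e\sqrt B}.$$

*Proof.* See Appendix A. □

To guarantee overtime $\varepsilon$, one therefore needs $\Omega(1/\varepsilon^2)$ equal buckets, but only $O(1/\varepsilon)$ moments.

### 4.3. A linear formulation

The set $\mathcal R(\mathcal P_d)$ is not defined by a finite linear program, because the start times range over an interval. With trigonometric functions, a fixed grid of start times suffices.

Fix $n\ge1$, and let $\mathcal T_n$ be spanned by $1$, $\cos\pi kt$ and $\sin\pi kt$ for $k=1,\dots,n$. Let $\varphi\in\mathcal T_n$ be the Fejér–Korovkin kernel,
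$$\varphi(t)\ \propto\ \Big|\sum_{j=0}^n\sin\frac{(j+1)\pi}{n+2}\,e^{\mathrm i\pi jt}\Big|^2,\qquad\int_{-1}^1\varphi(t)\,dt=1.$$
For a continuous function $f$ of period 2, put $\tilde f(t)=\int_{-1}^1f(s)\varphi(s-t)\,ds$, which belongs to $\mathcal T_n$. Let $\psi_1(t)$ be the distance from $t$ to the nearest even integer. For $l=0,\dots,2n$, put
$$\theta_l=\frac{2l}{2n+1},\qquad\omega_l(t)=\frac{2\,\varphi(\theta_l-t)}{2n+1}.$$

Let $L=\lceil\log_2(n+2)\rceil$. We use the network with one copy of each setup and $L+1$ stages for each item. Stage $k$ of item $i$ has two arcs, of lengths $0$ and $u_i2^{-\min\{k,L\}}$. The available lot sizes are thus the multiples of $u_i2^{-L}$ in $[0,u_i]$.

The *harmonic time-flow formulation* $(\mathrm{HTF}_n)$ adds to (TF2) the variables $g_{\alpha l}\ge0$, with $\zeta_\alpha=\sum_lg_{\alpha l}$, and the following constraints:
$$\zeta_\alpha=z_{ij}\ \text{ for the setup arc $\alpha$ of }(i,j),\qquad x_i=\sum_{\alpha\text{ lot arc of }i}\ell_\alpha\zeta_\alpha,\tag{11a}$$
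$$g_{\alpha l}=\omega_l(0)\,\zeta_\alpha\qquad\text{for all $l$ and all $\alpha$ leaving the source},\tag{11b}$$
$$\sum_{\alpha\text{ into }v}\sum_lg_{\alpha l}f(\theta_l+\ell_\alpha)=\sum_{\alpha\text{ out of }v}\sum_lg_{\alpha l}f(\theta_l),\tag{11c}$$
$$\sum_{\alpha\text{ into the sink}}\sum_lg_{\alpha l}\,\tilde\psi_1(\theta_l)\ge D(p)-\frac{11}{4(n+2)}.\tag{11d}$$
Constraints (11c) are imposed at each node other than the source and the sink, for the $2n+1$ basis functions of $\mathcal T_n$. Constraints (11b) start a smoothed clock at time zero, constraints (11c) advance it, and constraint (11d) compares its final reading with the total workload. The coefficients are real and in general irrational.

**Proposition 4.4.** *Formulation $(\mathrm{HTF}_n)$ has $O(n(|\mathcal A_0|+IL))$ variables and constraints. Its projection contains $conv(\mathcal X)$, and every point $p$ of the projection satisfies $\mathrm{OT}(p)\le5/(n+2)$.*

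*Proof.* See Appendix A. □

## 5. Consequences for the Multi-period Problem

In this section, $t$ indexes periods with capacities $K_t$. The multi-period problem chooses a point of $\mathcal X_t$ for each period. The periods are linked by inventory balance equations with backlogging, which is also allowed at the end of the horizon, and by setup carryover equations, which involve only $\mathbf z$.

Let $z(\mathrm{IDEAL})$ be the bound obtained by replacing each $\mathcal X_t$ with its convex hull, and let $z(\mathrm F)$ be the bound of a relaxation (F). Assume that production, holding and backlogging costs are nonnegative. With unit backlogging costs $bc_{it}$, put $\beta_t=\max_i\sum_{t'\ge t}bc_{it'}$.

**Corollary 5.1.** *Let (F) be (TF2) or $(\mathrm{HTF}_n)$. Suppose that (F) has an optimal solution that satisfies the assumptions of Proposition 2.1 in every period. Then*
$$0\le z(\mathrm{IDEAL})-z(\mathrm F)\le c\sum_t\beta_tK_t,$$
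*where $c=\gamma$ for (TF2) and $c=\min\{\gamma,5/(n+2)\}$ for $(\mathrm{HTF}_n)$.*

*Proof.* The first inequality holds because (F) relaxes the convex hulls. By Propositions 2.1, 3.1 and 4.4, removing at most $cK_t$ units of production moves the solution of period $t$ into $conv(\mathcal X_t)$. The setups do not change, so the carryover equations still hold. Removing one unit of item $i$ in period $t$ lowers its net inventory by one from that period on, which costs at most $\beta_t$. □

The assumption holds, for example, when the setups permitted in each period follow a prescribed order and no permitted sequence spends more than $K_t$ on setups alone.

## 6. Conclusion

We measured single-period relaxations of LSP-SQ by the overtime needed to realize their solutions, allowing repeated lots when the setups used contain a cycle. The S-STAR inequalities reduce the worst case from the whole capacity to exactly the fraction $\gamma=0.4639\ldots$ of it. Among formulations that conserve $d$ functions of time, the best possible fraction is $\Theta(1/d)$, and equal time buckets do not attain it.

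Three questions remain open. Our bounds concern the total production lost, and we have not determined the largest fraction that can be retained for every item simultaneously. The value of $\Gamma(\mathcal P_d)$ is known exactly only for $d=1$. Finally, we have not tested $(\mathrm{HTF}_n)$ computationally, and its dense rows may offset its small number of variables.

## Appendix A. Proof of Propositions

*Proof of Proposition 2.1.* Take a decomposition of $p$, and reduce the lots of each run by a total equal to its overtime. This is possible because its setups take at most one unit of time. The resulting runs belong to $\mathcal X$, so the minimum is at most $\mathrm{OT}(p)$.

Conversely, write $(\mathbf x',\mathbf y,\mathbf z)$ as a convex combination of points of $\mathcal X$. Put $\lambda_i=(x_i-x_i')/(u_iy_i-x_i')\in[0,1]$, with $0/0=0$. Enlarge each lot $q$ of item $i$ to $q+\lambda_i(u_i-q)$. This gives a decomposition of $p$. The overtime of each run is at most the amount added to it, and the expected amount added is $x(\mathcal I)-x'(\mathcal I)$. □

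*Proof of Proposition 2.2.* A point of $\mathcal X$ with its actual start times satisfies (4) for every function, and mixtures of timetables are timetables. This proves the first inclusion. The second follows from $\mathcal P_1\subseteq F$.

Given a $\mathcal P_1$-timetable, let $w_{ij}$ be the sum of $\zeta_\alpha(1-t_\alpha)$ over the copies of setup $(i,j)$. The conditions on the start times give (2b) and $w_{0i}=z_{0i}$. Equations (4) at $i^-$ and $i^+$, with $f(t)=1-t$, give the balance equation in (2a).

Conversely, take a solution of (TF2). Use one copy of each setup with $z_{ij}>0$, starting at $1-w_{ij}/z_{ij}$. For each item with $y_i>0$, use one lot of size $x_i/y_i$, starting at the weighted mean of the completion times of the entering setups. By (2a), it ends at the weighted mean of the start times of the leaving setups. Both means lie in $[0,1]$, so this is a $\mathcal P_1$-timetable. □

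*Proof of Proposition 4.3.* Let $N\ge3$ and $\delta=1/(BN)$. The items are an initial item and the pairs $(k,s)$ with $0\le k<B$ and $1\le s\le N^2$. We call $s$ the layer. All lots are empty.

One unit of flow leaves the initial item at time $0$ by a setup of length $\delta$ to $(0,1)$. The lot of $(k,s)$ is placed at time $k/B+\delta$. For $s<N^2$, its outgoing flow is divided as follows.

- A fraction $1-1/(N-1)$ leaves at time $k/B$, by a setup of length $\delta$ to $(k,s+1)$.
- A fraction $1/(N-1)$ leaves at time $(k+1)/B-\delta$. It goes to the sink if $k=B-1$, and otherwise by a setup of length $2\delta$ to $(k+1,s+1)$.

In layer $N^2$, all flow goes to the sink immediately after the lot.

At each item $(k,s)$, all arrivals occur at $k/B+\delta$. The departures lie in the same bucket and have this mean. We have therefore defined an $F_B$-timetable of an acyclic point $p$.

The values $z_{i0}$ determine the law of the last layer of a run in every decomposition. It is the law of $\min\{W,N^2\}$, where $W$ is the number of independent trials, with success probability $1/(N-1)$, needed for $B$ successes. A run that ends in layer $s$ has duration at least $\delta s$.

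As $N\to\infty$, the variable $\delta\min\{W,N^2\}$ converges in distribution to $Y/B$, where $Y$ is a sum of $B$ independent exponential variables of mean one. By Fatou's lemma,
$$\liminf_{N\to\infty}\mathrm{OT}(p)\ge\mathbb E[Y/B-1]^+=\frac1{B!}\int_B^\infty(t-B)\,t^{B-1}e^{-t}\,dt=\frac{B^Be^{-B}}{B!}.$$
The last inequality of the proposition follows from $B!\le e\sqrt B\,(B/e)^B$. □

*Proof of Proposition 4.4.* The size is immediate from the construction. We first record two properties of the kernel.

The grid of $2n+1$ equally spaced points integrates trigonometric polynomials of degree at most $2n$ exactly. Hence
$$\sum_l\omega_l(t)f(\theta_l)=\tilde f(t)\qquad\forall f\in\mathcal T_n,\ t\in\mathbb R.\tag{A.1}$$
In particular, the nonnegative weights $\omega_l(t)$ sum to one.

Next, let $\xi$ and $\xi'$ be independent with the even density $\varphi$ on $[-1,1]$, so that $\tilde f(t)=\mathbb Ef(t+\xi)$. The coefficients $s_j=\sin\frac{(j+1)\pi}{n+2}$ satisfy $s_{j-1}+s_{j+1}=2s_j\cos\frac\pi{n+2}$ and $s_{-1}=s_{n+1}=0$. It follows that
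$$\mathbb E\cos\pi\xi=\frac{\sum_{j=0}^n s_js_{j+1}}{\sum_{j=0}^n s_j^2}=\cos\frac\pi{n+2}.$$
Since $\psi_1(t)\le|\sin(\pi t/2)|$, the Cauchy–Schwarz inequality gives
$$\eta:=\mathbb E\psi_1(\xi+\xi')\le\sqrt{\frac{1-\cos^2\frac\pi{n+2}}2}\le\frac\pi{\sqrt2\,(n+2)}<\frac9{4(n+2)}.\tag{A.2}$$

*Validity.* Consider a source–sink path of length $T\le2$, with actual start times $t_\alpha$. Put $g_{\alpha l}=\omega_l(t_\alpha)$ on its arcs, and zero elsewhere. Then (11b) holds. By (A.1), both sides of (11c) at a visited node equal the value of $\tilde f$ at the time of the visit. The left-hand side of (11d) equals
$$\mathbb E\psi_1(T+\xi+\xi')\ge\psi_1(T)-\eta=T-2[T-1]^+-\eta,$$
where we used the triangle inequality for the distance modulo 2.

Now let $p$ be an extreme point of $conv(\mathcal X)$. Once the sequence is fixed, the lots are restricted only by their bounds and by (1a). Hence at most one lot lies strictly between its bounds. Round it at random to the two neighboring multiples of $u_i2^{-L}$, preserving its mean. The resulting random path has $T\le2$, $\mathbb ET=D(p)\le1$, and
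$$\mathbb E[T-1]^+\le\mathbb E[T-D(p)]^+\le\frac{2^{-L}}4\le\frac1{4(n+2)}.$$
The average of the corresponding vectors $\mathbf g$ satisfies (11a)–(11c), and by (A.2) it satisfies (11d). The point $p$ also satisfies (TF2). Thus the projection contains $conv(\mathcal X)$.

*Overtime.* Take any solution of $(\mathrm{HTF}_n)$. Then $p\in\mathcal R$, and $\zeta$ is a flow for $p$ by (11a) and by (11c) with $f=1$. Apply Lemma 2.3 with $\psi=\psi_1$. The functions $\tilde M_v$ belong to $\mathcal T_n$ and, by averaging, satisfy (6).

Multiply these inequalities at $t=\theta_l$ by $g_{\alpha l}$ and add them. The terms at the inner nodes cancel by (11c). By (11b) and (A.1), the term at the source is $\sum_l\omega_l(0)\tilde\psi_1(\theta_l)=\eta$. Arcs into the sink have length zero, so (11d) gives
$$\sum_\alpha c_\alpha\zeta_\alpha\ge D(p)-\frac{11}{4(n+2)}-\eta\ge D(p)-\frac5{n+2}.$$
By (5), $\mathrm{OT}(p)\le5/(n+2)$. □
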